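\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Acceleration via Averaging with the Rest State:\\
A Short Proof for Perturbed Low-resolution Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Shi and Song added a gradient term and a gradient-correction term to the
low-resolution ordinary differential equation (ODE) of Nesterov's method. They proved
that the symplectic Euler discretization of the perturbed ODE is accelerated on an
explicit region of parameters. Their proof is a long expansion of a Lyapunov difference.
We give a short proof with the same region, rate and constants. The new velocity is an
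average of zero and the velocity that half the friction would produce, and the energy is
convex in the velocity. It therefore suffices to bound the energy of these two states,
and each bound is a brief computation. We also obtain a bound on function values at the
largest admissible gradient correction, where the original constant is infinite. The
companion theorems for the ODE, the implicit scheme and the modified symplectic scheme
are proved as well.
\end{abstract}

\section{Introduction}

Nesterov's accelerated method \cite{N83,N18} is easy to state, but its convergence proofs
are often hard to read. Since the work of Su, Boyd and Cand\`es \cite{SBC}, ODEs have been
used to organize such proofs. For a $\mu$-strongly convex function $f$, the basic model
is the low-resolution ODE $\ddot X_t+2\sqrt\mu\dot X_t+\nabla f(X_t)=0$; see
\cite{Sie,WRJ}. The high-resolution ODEs of \cite{SDJS} contain in addition the gradient
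correction $\nabla^2f(X_t)\dot X_t$, also known as Hessian-driven damping \cite{ACFR}.
With this term, symplectic Euler discretization yields an accelerated algorithm
\cite{SDSJ}. Li, Shi and Song \cite{LSS} placed these models in the family
\begin{equation}\label{ode}
\ddot X_t+2\sqrt\mu\dot X_t+(1+\Delta_1)\nabla f(X_t)+\Delta_2\nabla^2f(X_t)\dot X_t=0,
\qquad \Delta_1,\Delta_2\ge0 .
\end{equation}
The result that produces their accelerated algorithms is \cite[Theorem 4]{LSS}, which we
call the main theorem. Under three conditions on $\Delta_1$, $\Delta_2$ and the step size
$s$, it gives the symplectic Euler discretization of \eqref{ode} the rate
$(1+\theta)^{-k}$, where $\theta=\sqrt{\mu s}/(1+\sqrt{\mu s})$.

Several works analyze neighboring schemes. Siegel \cite{Sie} follows a Lyapunov function
through the substeps of an iteration. Chen and Luo \cite{CL} pass to a first-order system
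and transfer a strong Lyapunov property from the flow to its discretizations. Chen, Shi
and Yuan \cite[Theorem 3.1]{CSY} treat the case $\Delta_1=0$, $\Delta_2=\sqrt s$, with
rate $(1+\sqrt{\mu s}/4)^{-k}$. Maskan et al.\ \cite[Theorem 5]{MZEY} treat a related
semi-implicit family under other parameter conditions. Closest to our argument is that of
Zhou, Ma and Yang \cite[Section 3]{ZMY}, which builds on \cite{PPR}. For methods with
gradient step $1/L$, they combine a recursion for $f-\|\nabla f\|^2/(2L)$ with an exact
expansion of the squared norm of a convex combination, and then cancel or bound a mixed
term. For the whole parameter region of the main theorem, the only proof we know is the
original one. It expands the Lyapunov difference in the velocity, the position and two
gradients, substitutes the scheme a second time, and regroups the result. This suggests a
question.

\begin{problem}
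Can the main theorem be proved without this expansion, in a way that explains its rate
and its conditions?
\end{problem}

The answer starts from the identity
\[
1+\theta=\frac{1+2\sqrt{\mu s}}{1+\sqrt{\mu s}} .
\]
The scheme applies friction by dividing the velocity by $1+2\sqrt{\mu s}$. Hence
$\hat v=(1+\theta)v_{k+1}$ is the velocity that the same step would produce with half the
friction. Any energy $H(x,v)$ that is convex in $v$ satisfies
\[
(1+\theta)H(x_{k+1},v_{k+1})\le H(x_{k+1},\hat v)+\theta H(x_{k+1},0).
\]
The rate is already visible on the left. For the energy of \cite{LSS}, both terms on the
right are easy to bound: the velocity cancels when the first is compared with
$H(x_k,v_k)$, and it is absent from the second.

The Lyapunov functions below are those of \cite{LSS}, and the inequalities used for $f$
are the same textbook ones. Convexity of the squared norm is a familiar tool in
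potential-function proofs; see \cite{BG} for a survey of such proofs. Resetting the
velocity to zero as a substitute for friction appears, in randomized form, in \cite{FW}.
This paper adds the following.
\begin{enumerate}
\item A short proof of the main theorem at full strength, by the averaging above
(Theorem~\ref{thm:main}).
\item Two consequences. Function values obey a bound that stays finite at
$\Delta_2\sqrt s=1/L$ (Corollary~\ref{cor:end}). The theorem on the modified symplectic
scheme, which has its own long proof in \cite{LSS}, follows by applying the main theorem
to a multiple of $f$ (Theorem~\ref{thm:mod}).
\end{enumerate}

\subsection*{Organization and notations}

Section~\ref{sec:ode} introduces the idea on the ODE, and Section~\ref{sec:disc} treats
the two discretizations. The main theorem is proved in Section~\ref{sec:symp}, which
relies only on the notation and facts listed here. Section~\ref{sec:concl} concludes, and
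Appendix~\ref{app} covers the modified scheme. Theorems 1--5 carry the same numbers as in
\cite{LSS}.

The function $f$ is continuously differentiable and $\mu$-strongly convex on a
finite-dimensional real Hilbert space, with $\mu>0$. After a translation, its minimizer
is $x^*=0$ and $f(x^*)=0$. We abbreviate
\[
a=1+\Delta_1,\qquad b=\Delta_2,\qquad h=\sqrt s,\qquad q=\sqrt{\mu s},\qquad
\theta=\frac q{1+q},
\]
where always $\Delta_1,\Delta_2\ge0$ and $s>0$. Write $g=\nabla f(x)$. The definition of
strong convexity and \cite[Theorem 2.1.10]{N18} give
\begin{equation}\label{sc}
f(x)+\frac\mu2\|x\|^2\le\ip gx,\qquad \mu\ip gx\le\|g\|^2,\qquad 2\mu f(x)\le\|g\|^2 .
\end{equation}
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case
\cite[Theorem 2.1.5]{N18} gives, for all $x,y$,
\begin{equation}\label{sm}
\frac1{2L}\|\nabla f(y)-g\|^2\le f(y)-f(x)-\ip g{y-x}\le\frac L2\|y-x\|^2 .
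\end{equation}
Placing either point at the origin in the lower bound yields
\begin{equation}\label{sm0}
\frac1{2L}\|g\|^2\le f(x)\le\ip gx-\frac1{2L}\|g\|^2 .
\end{equation}

\section{The perturbed ODE and its rest energy}\label{sec:ode}

Regard \eqref{ode} as the motion of a particle with friction coefficient $2\sqrt\mu$. Its
energy and Lyapunov function are
\[
V(x,v)=af(x)+\frac12\|v+w(x)\|^2,\qquad \mathcal E(t)=e^{\sqrt\mu t}V(X_t,\dot X_t),
\qquad\text{where } w(x)=\sqrt\mu x+b\nabla f(x).
\]
The two halves of the friction play different roles. One half, together with the gradient
correction, is the time derivative of $w(X_t)$, so that \eqref{ode} reads
\begin{equation}\label{ode2}
\frac{d}{dt}\big(\dot X_t+w(X_t)\big)=-a\nabla f(X_t)-\sqrt\mu\dot X_t .
\end{equation}
The other half pulls the velocity toward zero. It thereby pulls the energy toward the
\emph{rest energy} $V(x,0)$, because
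$\ip{v+w(x)}v=V(x,v)-V(x,0)+\frac12\|v\|^2$. This identity gives, for all $x$ and $v$,
\begin{equation}\label{power}
a\ip gv+\ip{v+w(x)}{-ag-\sqrt\mu v}=-\sqrt\mu V(x,v)-\frac{\sqrt\mu}2\|v\|^2+R(x),
\end{equation}
where $R(x)=\sqrt\mu V(x,0)-a\ip g{w(x)}$ depends on the position alone. By \eqref{sc},
\begin{equation}\label{R}
\begin{aligned}
R(x)&=a\sqrt\mu\big(f(x)-\ip gx\big)+\frac{\mu\sqrt\mu}2\|x\|^2
 +b\Big(\mu\ip gx-a\|g\|^2+\frac{\sqrt\mu}2b\|g\|^2\Big)\\
&\le-\frac{\mu\sqrt\mu}2\Delta_1\|x\|^2-b\Big(\Delta_1-\frac{\sqrt\mu}2b\Big)\|g\|^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:ode}
Let $f\in\mathcal C^2$. Every solution of \eqref{ode} satisfies
\begin{equation}\label{dE}
e^{-\sqrt\mu t}\mathcal E'(t)\le-\frac{\sqrt\mu}2\|\dot X_t\|^2
-\frac{\mu\sqrt\mu}2\Delta_1\|X_t\|^2
-b\Big(\Delta_1-\frac{\sqrt\mu}2b\Big)\|\nabla f(X_t)\|^2 .
\end{equation}
If $\sqrt\mu b/2\le\Delta_1$, then $f(X_t)\le a^{-1}e^{-\sqrt\mu t}\mathcal E(0)$. If
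$\Delta_1=0$ and $f$ is $L$-smooth, then
$f(X_t)\le e^{-\sqrt\mu(1-b^2L)t}\mathcal E(0)$.
\end{theorem}

\begin{proof}
By \eqref{ode2}, the time derivative of $V(X_t,\dot X_t)$ is the left side of
\eqref{power} at $(X_t,\dot X_t)$. Thus \eqref{R} gives \eqref{dE}. In the first case
$\mathcal E'\le0$. In the second, $\|\nabla f\|^2\le2Lf\le2LV$ gives
$\mathcal E'\le\sqrt\mu b^2L\,\mathcal E$. Integrate and use $af\le V$.
\end{proof}

With strict inequalities the exponent improves. This deduction is the one made in
\cite{LSS}.

\begin{theorem}
Let $f\in\mathcal C^2$ and $0<\sqrt\mu b/2<\Delta_1$, and put
\[
c_1=\min\Big\{\frac{2\mu b}{a+3\mu b^2}\Big(\Delta_1-\frac{\sqrt\mu}2b\Big),\
\frac{\sqrt\mu}3,\ \frac{\sqrt\mu}3\Delta_1\Big\}>0 .
\]
Then $\mathcal E'\le-c_1\mathcal E$ and
$f(X_t)\le a^{-1}e^{-(\sqrt\mu+c_1)t}\mathcal E(0)$.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{sc} give
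$V(x,v)\le\frac{a+3\mu b^2}{2\mu}\|g\|^2+\frac32\|v\|^2+\frac{3\mu}2\|x\|^2$.
Term by term, the right side of \eqref{dE} is therefore at most $-c_1V(X_t,\dot X_t)$.
Now integrate.
\end{proof}

\section{Algorithms obtained from the perturbed ODE}\label{sec:disc}

Write $g_k=\nabla f(x_k)$. Both Euler schemes of \cite{LSS} start from arbitrary
$x_0,v_0$ and update the velocity by
\begin{equation}\label{vel}
(1+2q)v_{k+1}=v_k-ah\,g_{k+1}-b(g_{k+1}-g_k).
\end{equation}
They differ in the update of the position.

\subsection{The implicit discretization}

The implicit scheme pairs \eqref{vel} with $x_{k+1}=x_k+hv_{k+1}$. It inherits the
continuous estimate through convexity, in the manner of \cite{CL}.

\begin{theorem}
If $\sqrt\mu b/2\le\Delta_1$, then for every $s>0$ and $k\ge0$ the implicit scheme
satisfies $f(x_k)\le a^{-1}(1+q)^{-k}V(x_0,v_0)$.
\end{theorem}

\begin{proof}
Put $z_k=v_k+w(x_k)$ and $V_k=V(x_k,v_k)$. The scheme gives
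$z_{k+1}-z_k=h(-ag_{k+1}-\sqrt\mu v_{k+1})$. By convexity of $f$ and of the squared norm,
and then by \eqref{power},
\[
V_{k+1}-V_k\le ah\ip{g_{k+1}}{v_{k+1}}+\ip{z_{k+1}}{z_{k+1}-z_k}
\le-qV_{k+1}+hR(x_{k+1}).
\]
Since $R\le0$ by \eqref{R}, we get $af(x_k)\le V_k\le(1+q)^{-k}V_0$.
\end{proof}

\subsection{The symplectic discretization}\label{sec:symp}

The symplectic scheme pairs \eqref{vel} with $x_{k+1}=x_k+hv_k$. Define
\[
F(x)=f(x)-\frac{bh}2\|\nabla f(x)\|^2,\qquad
H(x,v)=aF(x)+\frac12\big\|(1+q)v+\sqrt\mu x+b\nabla f(x)\big\|^2 .
\]
Along the iterates,
\[
H(x_k,v_k)=aF(x_k)+\frac12\|z_k\|^2,\qquad z_k=v_k+\sqrt\mu x_{k+1}+bg_k ,
\]
so $E(k)=(1+\theta)^kH(x_k,v_k)$ is the Lyapunov function \cite[(3.11)]{LSS}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be $\mu$-strongly convex and $L$-smooth. Put $d=ah-b$ and assume
\begin{equation}\label{cond}
\text{\rm(1)}\ \ bh\le\frac1L,\qquad
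\text{\rm(2)}\ \ d\ge0,\qquad
\text{\rm(3)}\ \ d^2-b^2-\theta\Big(bd+\frac{\Delta_1+2\sqrt\mu d}L\Big)\le0 .
\end{equation}
Then, for all $x_0,v_0$ and $k\ge0$, the symplectic scheme satisfies
\[
f(x_k)-\frac{bh}2\|\nabla f(x_k)\|^2\le\frac1a(1+\theta)^{-k}E(0).
\]
If $bh<1/L$, then also
\begin{equation}\label{rate}
f(x_k)\le\frac1{a(1-Lbh)}(1+\theta)^{-k}E(0).
\end{equation}
\end{theorem}

These are exactly the conditions \cite[(3.12)]{LSS}. Indeed, substituting $d=ah-b$ turns
the left side of (3) into the expression given there,
$\theta b^2-abh(\theta+2)+a^2h^2-\theta\Delta_1/L+2\theta\sqrt\mu(b-ah)/L$.

\begin{proof}
Write $x=x_{k+1}$, $g=g_{k+1}$ and $\hat v=(1+\theta)v_{k+1}$. Since $H(x,\cdot)$ is
convex,
\begin{equation}\label{avg}
(1+\theta)H(x,v_{k+1})\le H(x,\hat v)+\theta H(x,0).
\end{equation}

\emph{Half friction.} As $(1+q)\hat v=(1+2q)v_{k+1}$, the update \eqref{vel} gives
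$H(x,\hat v)=aF(x)+\frac12\|z_k-ahg\|^2$. By (1), the lower bound in \eqref{sm} holds with
$bh$ in place of $1/L$. For $y=x_k$ it reads
\[
F(x)-F(x_k)\le h\ip g{v_k+bg_k-bg}=h\ip g{z_k-\sqrt\mu x-bg}.
\]
The terms $ah\ip g{z_k}$ therefore cancel, and since $a^2h^2-2abh=d^2-b^2$,
\begin{equation}\label{half}
H(x,\hat v)\le H(x_k,v_k)-aq\ip gx+\frac{d^2-b^2}2\|g\|^2 .
\end{equation}

\emph{Rest.} Bounding $f(x)+\frac\mu2\|x\|^2$ by \eqref{sc} and $\Delta_1f(x)$ by
\eqref{sm0}, we get
\begin{equation}\label{rest}
\begin{aligned}
H(x,0)&=af(x)+\frac\mu2\|x\|^2+\sqrt\mu b\ip gx-\frac{bd}2\|g\|^2\\
&\le(a+\sqrt\mu b)\ip gx-\frac12\Big(bd+\frac{\Delta_1}L\Big)\|g\|^2 .
\end{aligned}
\end{equation}

Insert \eqref{half} and \eqref{rest} into \eqref{avg}. Since $q=\theta(1+\sqrt\mu h)$,
the coefficient of $\ip gx$ is $-\theta\sqrt\mu d$, which is nonpositive by (2). Moreover
$\ip gx\ge\|g\|^2/L$ by \eqref{sm0}. Hence, by (3),
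\[
(1+\theta)H(x_{k+1},v_{k+1})-H(x_k,v_k)
\le\frac12\Big[d^2-b^2-\theta\Big(bd+\frac{\Delta_1+2\sqrt\mu d}L\Big)\Big]\|g\|^2\le0 .
\]
Thus $aF(x_k)\le H(x_k,v_k)\le(1+\theta)^{-k}E(0)$. Finally, \eqref{sm0} gives
$F\ge(1-Lbh)f$, and \eqref{rate} follows.
\end{proof}

\begin{remark}
The velocity update is used once, and only squares of sums of two vectors are expanded.
Each part of (3) has its own source. The term $d^2-b^2$ is the cost of the step with half
friction. The terms $bd$ and $\Delta_1/L$ are gained at rest. The term $2\sqrt\mu d/L$
comes from the unused multiple of $\ip gx$.
\end{remark}

Only $d^2-b^2$ can contribute positively to (3), so the sufficient condition of
\cite[Corollary 1]{LSS} can be read off.

\begin{corollary}\label{cor:simple}
Conditions {\rm(2)} and {\rm(3)} hold whenever $ah/2\le b\le ah$.
\end{corollary}

\begin{proof}
The hypothesis says that $0\le d\le b$.
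\end{proof}

The constant in \eqref{rate} tends to infinity as $bh\to1/L$. The next bound avoids this.
Bounds at the points where gradients are evaluated are known for related schemes; see
\cite{PPR} and \cite[Theorem 5]{MZEY}.

\begin{corollary}\label{cor:end}
Under the hypotheses \eqref{cond} of Theorem~\ref{thm:main}, with $bh=1/L$ allowed,
\[
f(x_k)\le\Big(\frac1a+Ls\Big)(1+\theta)^{-k}E(0)\qquad\text{for all }k\ge1 .
\]
\end{corollary}

\begin{proof}
Let $k\ge0$ and $y=x_k-bhg_k$, so that $(1+q)x_{k+1}=y+hz_k$. The upper bound in
\eqref{sm} and condition (1) give $f(y)\le F(x_k)$. Therefore
\[
(1+q)f(x_{k+1})\le f(y+hz_k)
\le\Big(\sqrt{f(y)}+\sqrt{Ls/2}\,\|z_k\|\Big)^2
\le\Big(\frac1a+Ls\Big)H(x_k,v_k).
\]
The first step uses convexity and $f(0)=0$. The second uses the upper bound in \eqref{sm}
and $\|\nabla f(y)\|^2\le2Lf(y)$. The third is the Cauchy--Schwarz inequality. To finish,
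use $H(x_k,v_k)\le(1+\theta)^{-k}E(0)$ and $q\ge\theta$.
\end{proof}

For example, take $s=1/L$, $\Delta_2=\sqrt s$ and $0\le\Delta_1\le1$. Such parameters are
used in the experiments of \cite{LSS}, but \eqref{rate} does not apply to them.
Corollaries~\ref{cor:simple} and~\ref{cor:end} give
$f(x_k)\le2\big(1+\frac12\sqrt{\mu/L}\big)^{-k}E(0)$ for $k\ge1$.

\section{Conclusion}\label{sec:concl}

A symplectic Euler step for \eqref{ode} is an average of a step with half the friction and
a stop. Convexity of the energy in the velocity turns this observation into a proof of the
main theorem of \cite{LSS} on its whole parameter region. The weights of the average give
the rate, and the energies of the two states give the conditions. It would be interesting
to find a similar decomposition for composite objectives.

\appendix
\section{The modified symplectic discretization by rescaling}\label{app}

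To reproduce Nesterov's momentum coefficient, Li, Shi and Song also study the scheme
\begin{equation}\label{mod}
x_{k+1}=x_k+hv_k,\qquad (1+q)v_{k+1}=(1-q)v_k-ah\,g_{k+1}-b(g_{k+1}-g_k).
\end{equation}
This phase-space form is the one their proof analyzes. (Eliminating $v_k$ gives the
gradient difference the denominator $1+q$, where their two-step formula prints $1-q$.)
As is implicit in \cite{LSS}, we assume $r:=1-q>0$. Put
\[
G(x)=f(x)-\frac{bh}{2r}\|\nabla f(x)\|^2,\qquad
\tilde E(0)=\frac ar\,G(x_0)+\frac12\Big\|v_0+\frac{\sqrt\mu x_1+bg_0}r\Big\|^2 .
\]

\begin{theorem}\label{thm:mod}
Let $f$ be $\mu$-strongly convex and $L$-smooth. Assume $bh\le r/L$, $ah/2\le b\le ah$
and $ar\ge1$. Then, for all $x_0,v_0$ and $k\ge0$, the scheme \eqref{mod} satisfies
\[
G(x_k)\le\frac ra(1+q)^{-k}\tilde E(0).
\]
If $bh<r/L$, then $f(x_k)$ is at most $(1-Lbh/r)^{-1}$ times the right side.
\end{theorem}

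\begin{proof}
The function $\tilde f=f/r^2$ has constants $\tilde\mu=\mu/r^2$ and $\tilde L=L/r^2$.
Keep $h$, and take $\tilde a=ra\ge1$ and $\tilde b=rb$. Then $\tilde q=q/r$, so
$1+2\tilde q=(1+q)/r$ and $\tilde\theta=q$. Dividing the velocity update in \eqref{mod} by
$r$ gives exactly \eqref{vel} for these data. Condition (1) becomes $bh\le r/L$, and
conditions (2) and (3) hold by Corollary~\ref{cor:simple}. Finally, $\tilde F=G/r^2$ and
the initial energy is $\tilde E(0)$. The two conclusions are now those of
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
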